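\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\R}{\mathbf{R}}
\allowdisplaybreaks

\begin{document}
\title{An exact condition for solution selection by\\ iteratively regularized mirror descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a convex problem has many minimizers, one often asks for the one that is best for a second convex objective. Iteratively regularized stochastic mirror descent seeks this point using stepsizes $\gamma_k$ and vanishing regularization parameters $\lambda_k$. Its convergence theory requires a mirror map with a Lipschitz gradient, which excludes the entropies. We determine which schedules work for every mirror map. For square summable $\gamma_k$ and non-increasing $\lambda_k$, the iterates converge almost surely to the selected solution in every geometry if and only if $\lambda_k$ falls by at most a bounded factor while $\sum_{i<k}\gamma_i\lambda_i$ doubles. This is strictly stronger than the classical condition $\sum_k\gamma_k\lambda_k=\infty$. It is already necessary for smooth, noiseless problems over $3\times3$ density matrices with the von Neumann entropy. For $\gamma_k\sim k^{-a}$ and $\lambda_k\sim k^{-b}$ with $a>1/2$ and $b>0$, the Shannon entropy selects whenever $a+b\le1$, whereas the von Neumann entropy selects on all problems exactly when $a+b<1$. In the latter range, the averaged iterate keeps its known inner level rate in every geometry, but under the von Neumann entropy the last iterate has no uniform outer level rate.
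\end{abstract}

\section{Introduction}
Let $X\subset\R^n$ be compact and convex, let $\xi$ be a random vector, and consider the convex program
\begin{align}\label{Pf}\tag{$P_f$}
\mbox{minimize}\quad f(x)\triangleq\EXP{F(x,\xi)}\qquad\mbox{subject to}\quad x\in X.
\end{align}
Its solution set $X^*$ may contain many points. A second convex function $h$ can be used to choose among them, which gives the selection problem
\begin{align}\label{Pfh}\tag{$P_f^h$}
\mbox{minimize}\quad h(x)\triangleq\EXP{H(x,\xi)}\qquad\mbox{subject to}\quad x\in X^*.
\end{align}
Amini and Yousefian \cite{AY} introduced the iterative regularized stochastic mirror descent (IR-SMD) method for \eqref{Pfh}. Its $k$th iteration is one mirror descent step of size $\gamma_k$ on $f+\lambda_kh$, taken in the geometry of a mirror map $\omega$. For strongly convex $h$, they proved almost sure convergence to the solution of \eqref{Pfh} under the power rules
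\begin{align}\label{power}
\gamma_k=\frac{\gamma_0}{(k+1)^a},\qquad\lambda_k=\frac{\lambda_0}{(k+1)^b},
\end{align}
with $a>1/2$, $b>0$ and $a+b<1$. Their proof assumes that $\nabla\omega$ is Lipschitz continuous.

The mirror map does not appear in \eqref{Pfh}, and one would like to choose it for computational reasons alone. It does, however, influence how the iterates move along $X^*$, and it competes there with a regularization term that vanishes. This leads to the question of this paper: \emph{which schedules $\{\gamma_k,\lambda_k\}$ select the right solution whatever the mirror map?}

\subsection{Example problems}
Two standard uses of mirror descent fall outside the Lipschitz assumption.

\noindent(i) \textbf{Mixtures of redundant predictors:} Here $X$ is the probability simplex and $f$ is the risk of a mixture. Linearly dependent predictors can make the optimal weights nonunique, and $h$ may measure the distance to a reference mixture. The usual mirror map is the Shannon entropy $\omega(x)=\sum_ix_i\log x_i$.

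\noindent(ii) \textbf{Matrix estimation from incomplete measurements:} Here $X$ is the set of density matrices, i.e., positive semidefinite matrices of unit trace. The loss $f$ depends on a few linear measurements, and $h$ chooses among the matrices that fit them. The usual mirror map is the von Neumann entropy $\omega(x)=\tr(x\log x)$, which yields the matrix exponentiated gradient update \cite{TRW}.

We will see that these two examples require different schedules.

\subsection{Existing results}
\subsubsection{Iterative regularization in Euclidean geometry}
The classical condition for selection is $\sum_k\gamma_k\lambda_k=\infty$. It appears in the work of Cabot \cite{Cabot} on the proximal point method and of Solodov \cite{Solodov} on the projected gradient method. See \cite{HS} for subgradient methods and \cite{CPS} for continuous time. Kassing, Weissmann and D\"oring \cite{KWD} treat stochastic gradients in Hilbert space, with smooth $f$ and $h=\frac12\|\cdot\|^2$. Without conditions on the regularization path, they obtain almost sure convergence for $(1+b)/2<a<1-b$.

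\subsubsection{Bounds on function values}
Much of the work after \cite{AY} bounds the inner and outer gaps simultaneously, typically at an averaged or a best iterate \cite{KY,SHK,SBY,ST,GSH}. Bounds of this type do not decide whether the mirror descent iterates themselves converge.

\subsubsection{Convergence of mirror descent iterates}
Without regularization, convergence of the iterates is usually proved under \emph{reciprocity}: the Bregman distance between $x$ and a point $u$ must vanish as $x\to u$ \cite{BBT,ZMBBG}. The Shannon entropy has this property, and the von Neumann entropy does not (cf.\ \cite{DT}). Pauwels \cite{Pauwels} showed that for continuous, strictly convex Legendre functions on a convex body, reciprocity forces the body to be a polytope. Bolte and Pauwels \cite{BP} constructed a mirror map for which unregularized iterates do not converge. Function values at the last iterate can be bounded for general mirror maps \cite{LZ}, but those results concern a fixed objective.

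\begin{table}[t]
\caption{Conditions for convergence of the iterates to the solution of \eqref{Pfh}}\label{table1}
\centering\small
\begin{tabular}{l|c|l|l}
Reference & Noise & Geometry & Condition\\ \hline\hline
Cabot \cite{Cabot}, Solodov \cite{Solodov} & no & Euclidean & $\sum\gamma_k\lambda_k=\infty$\\
Amini \& Yousefian \cite{AY} & yes & Lipschitz $\nabla\omega$ & e.g., $1/2<a<1-b$\\
Kassing et al.\ \cite{KWD} & yes & Hilbert space & e.g., $(1+b)/2<a<1-b$\\ \hline
Proposition \ref{prop:rec} & yes & reciprocal $\omega$ & $\sum\gamma_k\lambda_k=\infty$\\
\textbf{Theorems \ref{thm:suff} and \ref{thm:nec}} & yes & \textbf{every} $\omega$ & \eqref{D}, \textbf{necessary and sufficient}\\ \hline\hline
\end{tabular}
\end{table}

\subsection{Main contributions}
Let $\sum_k\gamma_k^2<\infty$ and $\lambda_k\downarrow0$, and let $s_k\triangleq\sum_{i<k}\gamma_i\lambda_i$ be the accumulated regularization. The answer to our question is the \emph{doubling condition}
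\begin{align}\label{D}\tag{D}
\mbox{there is $K$ such that}\quad\lambda_j\le K\lambda_k\quad\mbox{whenever } j\le k \mbox{ and } s_k\le2s_j.
\end{align}
Table \ref{table1} places it among the earlier conditions. We prove the following.

\noindent(i) Under \eqref{D}, the iterates approach the solution set of \eqref{Pfh} almost surely for every mirror map (Theorem \ref{thm:suff}). Both objectives may be nondifferentiable, stochastic and merely convex.

\noindent(ii) For \emph{every} schedule that violates \eqref{D}, selection fails on some problem over $3\times3$ density matrices with the von Neumann entropy. The problem has exact gradients, a $C^\infty$ function $f$ and a strongly convex quadratic $h$ (Theorem \ref{thm:nec}). If $a+b=1$ in \eqref{power}, the averaged output of IR-SMD fails too. Thus the strictness of the inequality $a+b<1$ in \cite{AY} is dispensable for the mirror maps considered there, but is exactly what general mirror maps require.

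\noindent(iii) The inner level rate of \cite{AY} holds for every mirror map (Theorem \ref{thm:rate}). In contrast, the estimate in \cite{AY} of the distance from the iterates to the regularization path has no counterpart for the von Neumann entropy, at any rate (Theorem \ref{thm:norate}).

To our knowledge, these are the first results on convergence of iteratively regularized mirror descent iterates without reciprocity. The proof of (i) measures the Bregman distance to a moving anchor, which is an earlier iterate. Comparing with earlier iterates is a known device in last-iterate analysis \cite{SZ,LZ}. Here the anchor is reset adaptively, so that the distance to it is almost a supermartingale and vanishes infinitely often.

Sections \ref{sec:prel} and \ref{sec:alg} contain the assumptions and the method. Section \ref{sec:conv} proves (i) and (ii), Section \ref{sec:rate} proves (iii), and Section \ref{sec:concl} concludes. Auxiliary lemmas are proved in the appendix.

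\textbf{Notation:} We write $\|\cdot\|$ for a norm and $\|\cdot\|_*$ for its dual. The optimal values of \eqref{Pf} and \eqref{Pfh} are $f^*$ and $h^*$. The solution set of \eqref{Pfh} is $X_h^*$, written $\{x_h^*\}$ when it is a singleton. A minimizer of $f+\lambda h$ over $X$ is denoted by $x_\lambda^*$. We write $a_k\asymp b_k$ if $a_k/b_k$ is bounded away from zero and infinity, and ``a.s.'' for almost surely.

\section{Preliminaries}\label{sec:prel}
We use mirror maps in the generality of \cite{NJLS}. A \emph{mirror map} is a continuous convex function $\omega:X\to\R$ with the following properties. The set $X^\circ$ of points where $\omega$ has a subgradient is convex, and on $X^\circ$ the function $\omega$ is continuously differentiable and strongly convex with modulus $\mu_\omega>0$. For $x\in X^\circ$, $u\in X$ and $g\in\R^n$, put
\begin{align*}
D(x,u)\triangleq\omega(u)-\omega(x)-\langle\nabla\omega(x),u-x\rangle,\qquad
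\mathcal P_X(x,g)\triangleq\argmin_{u\in X}\{\langle g,u\rangle+D(x,u)\}\in X^\circ.
\end{align*}
The two entropies above are mirror maps for the $\ell_1$ norm and the trace norm, respectively.

\begin{lemma}[\textbf{Prox inequality; see \cite[Lemma 2.1]{NJLS}}]\label{lem:prox}
For all $x\in X^\circ$, $u\in X$ and $g\in\R^n$, we have $D(x,u)\ge\frac{\mu_\omega}2\|x-u\|^2$ and
\[
D(\mathcal P_X(x,g),u)\le D(x,u)+\langle g,u-x\rangle+\frac{\|g\|_*^2}{2\mu_\omega}.
\]
\end{lemma}

\begin{assumption}[\textbf{Problem properties}]\label{as:prob}
The set $X$ is nonempty, compact and convex. The functions $f$ and $h$ are convex and continuous on $X$. There are measurable stochastic subgradients $g_F,g_H$ and constants $C_F,C_H$ such that, for all $x\in X$,
\begin{align*}
\EXP{g_F(x,\xi)}&\in\partial f(x),&\EXP{\|g_F(x,\xi)\|_*^2}&\le C_F^2,\\
\EXP{g_H(x,\xi)}&\in\partial h(x),&\EXP{\|g_H(x,\xi)\|_*^2}&\le C_H^2.
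\end{align*}
\end{assumption}

We measure progress on both levels with one merit function. For $\lambda>0$, define
\[
\Phi_\lambda(x)\triangleq\frac{f(x)-f^*}{\lambda}+h(x)-h^*,\qquad\rho(\lambda)\triangleq-\min_{x\in X}\Phi_\lambda(x).
\]
Part (c) of the next lemma limits how much a descent sequence can deteriorate while $\lambda$ decreases. See Appendix \ref{app:merit} for the proof.

\begin{lemma}[\textbf{Properties of the merit function}]\label{lem:merit}
Let Assumption \ref{as:prob} hold.
\begin{itemize}
\item[(a)] We have $\rho(\lambda)\ge0$, and $\rho(\lambda)\to0$ as $\lambda\to0$.
\item[(b)] For all $x\in X$, $f(x)-f^*\le2\lambda\left(\Phi_\lambda(x)+\rho(2\lambda)\right)$.
\item[(c)] Let $\lambda_j\ge\dots\ge\lambda_k>0$, and let $u_j,\dots,u_k\in X$ satisfy $\Phi_{\lambda_i}(u_i)\le\Phi_{\lambda_i}(u_{i-1})$ for $j<i\le k$. Then
\[
\Phi_{\lambda_k}(u_k)\le\frac{2\lambda_j}{\lambda_k}\left(\Phi_{\lambda_j}(u_j)+\rho(2\lambda_j)\right).
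\]
\end{itemize}
\end{lemma}

\section{Algorithm outline}\label{sec:alg}
Algorithm \ref{alg} is the method of \cite{AY}, run with an arbitrary mirror map. Let $\mathcal F_k$ be the $\sigma$-algebra generated by the samples drawn before iteration $k$.

\begin{algorithm}[h]
\caption{IR-SMD \cite{AY}}\label{alg}
\begin{algorithmic}
\STATE \textbf{initialization:} Fix $x_0\in X^\circ$ and an averaging exponent $r\le1$.
\FOR{$k=0,1,\dots,N-1$}
\STATE Draw fresh independent copies $\xi_k,\tilde\xi_k$ of $\xi$, and set $G_k:=g_F(x_k,\xi_k)+\lambda_kg_H(x_k,\tilde\xi_k)$.
\STATE Set $x_{k+1}:=\mathcal P_X(x_k,\gamma_kG_k)$.
\ENDFOR
\RETURN $x_N$ and $\bar x_N:=\sum_{k<N}\gamma_k^rx_k\big/\sum_{k<N}\gamma_k^r$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}[\textbf{Schedules}]\label{as:sched}
(a) The sequences $\{\gamma_k\}$ and $\{\lambda_k\}$ are deterministic and positive, $\bar\gamma\triangleq\sup_k\gamma_k<\infty$, and $\{\lambda_k\}$ is non-increasing with limit zero. (b) $\sum_k\gamma_k^2<\infty$.
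\end{assumption}

We abbreviate
\[
\Phi_k\triangleq\Phi_{\lambda_k},\qquad w_k\triangleq\gamma_k\lambda_k,\qquad t_k\triangleq\sum_{i<k}\gamma_i,\qquad s_k=\sum_{i<k}w_i.
\]
Under Assumption \ref{as:sched}(a), $w_k\le\bar\gamma\lambda_0$ and $w_k\to0$.

\begin{remark}\label{rem:D}
Condition \eqref{D} implies $s_k\to\infty$. Otherwise some $j$ would satisfy $s_k\le2s_j$ for all $k$, and $\lambda_k$ could not vanish.

For the rules \eqref{power} with $a\ge0$ and $b>0$, condition \eqref{D} holds if and only if $a+b<1$. Indeed, if $a+b<1$, then $s_k\asymp k^{1-a-b}$, so $s_k\le2s_j$ bounds $k/j$. If $a+b=1$, then $s_k\sim\gamma_0\lambda_0\log k$, and the pairs $(j,\lfloor j^{3/2}\rfloor)$ violate \eqref{D}. If $a+b>1$, then $s_k$ is bounded.
\end{remark}

When \eqref{D} fails, large drops of $\lambda_k$ occur while $s_k$ hardly changes. The proof is in Appendix \ref{app:window}.

\begin{lemma}[\textbf{Sudden drops}]\label{lem:window}
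Let Assumption \ref{as:sched}(a) hold, let $s_k\to\infty$, and suppose that \eqref{D} fails. For any $\eta>0$ and $K>1$, there are pairs $m<m'$ with $m$ arbitrarily large such that $s_{m'}\le(1+\eta)s_m$ and $\lambda_{m'}\le\lambda_m/K$.
\end{lemma}

\section{Convergence analysis}\label{sec:conv}
\subsection{Sufficiency of the doubling condition}
Let $\bar G_k\triangleq\EXP{G_k\mid\mathcal F_k}$. This is a subgradient of $f+\lambda_kh$ at $x_k$. Lemma \ref{lem:prox} therefore gives, simultaneously for all $u\in X$,
\begin{align}
D(x_{k+1},u)&\le D(x_k,u)-w_k\left(\Phi_k(x_k)-\Phi_k(u)\right)+e_k(u),\label{basic}\\
e_k(u)&\triangleq\gamma_k\langle G_k-\bar G_k,u-x_k\rangle+\frac{\gamma_k^2}{2\mu_\omega}\|G_k\|_*^2.\notag
\end{align}
If $u\in X$ is $\mathcal F_k$-measurable, then
\begin{align}\label{noise}
\EXP{e_k(u)\mid\mathcal F_k}\le C\gamma_k^2,\qquad\mbox{where } C\triangleq\frac{(C_F+\lambda_0C_H)^2}{2\mu_\omega}.
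\end{align}
We first show that the merit function is small on average.

\begin{lemma}[\textbf{An averaged bound}]\label{lem:erg}
Let Assumptions \ref{as:prob} and \ref{as:sched} hold, and let $s_k\to\infty$. For each fixed $u\in X$, the series $\sum_ke_k(u)$ converges a.s. Moreover,
\[
\frac1{s_k}\sum_{i<k}w_i|\Phi_i(x_i)|\to0\qquad\mbox{a.s.\ and in mean.}
\]
\end{lemma}
\begin{proof}
The set $X$ is bounded and $\sum\gamma_k^2<\infty$. Hence the first terms of $e_k(u)$ are the increments of a martingale bounded in $L^2$. The second terms are nonnegative and have an integrable sum. So the series converges a.s., and by Doob's inequality the supremum of its partial sums is integrable.

Fix $x^*\in X_h^*$, so that $\Phi_i(x^*)=0$ for all $i$. Summing \eqref{basic} gives
\begin{align}\label{sumPhi}
\sum_{i<k}w_i\Phi_i(x_i)\le B\triangleq D(x_0,x^*)+\sup_l\sum_{i<l}e_i(x^*),
\end{align}
where $B$ is integrable. Since $|\Phi_i|\le\Phi_i+2\rho(\lambda_i)$, we obtain
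\[
\sum_{i<k}w_i|\Phi_i(x_i)|\le B+2\sum_{i<k}w_i\rho(\lambda_i).
\]
The last sum is $o(s_k)$ by Lemma \ref{lem:merit}(a).
\end{proof}

\begin{theorem}[\textbf{Selection in every geometry}]\label{thm:suff}
Let Assumptions \ref{as:prob} and \ref{as:sched} and condition \eqref{D} hold. Then, for every mirror map, $\dist(x_k,X_h^*)\to0$ a.s.\ and in mean. In particular, if $h$ is strictly convex, then $x_k\to x_h^*$ a.s.
\end{theorem}
\begin{proof}
Fix $\epsilon>0$, and call an index $k$ \emph{good} if $\Phi_k(x_k)\le\epsilon$.

\noindent\textbf{Step 1: Good indices are frequent.} Suppose that no index $i\le k$ with $s_i\ge s_k/2$ is good. The least such index satisfies $s_i\le s_k/2+\bar\gamma\lambda_0$, and hence
\[
\sum_{i<k}w_i|\Phi_i(x_i)|\ge\epsilon\left(s_k/2-\bar\gamma\lambda_0\right).
\]
By Lemma \ref{lem:erg}, a.s.\ this happens for only finitely many $k$. Thus, for all large $k$, there is a last good index $j(k)\le k$, and it satisfies $s_k\le2s_{j(k)}$. In particular, $j(k)\to\infty$.

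\noindent\textbf{Step 2: The iterates follow an anchor.} Put $u_0=x_0$, and for $k\ge1$ define
\[
u_k\triangleq\begin{cases}x_k&\mbox{if $k$ is good or }\Phi_k(x_k)\le\Phi_k(u_{k-1}),\\u_{k-1}&\mbox{otherwise.}\end{cases}
\]
Then $u_k$ is $\mathcal F_k$-measurable, and $\Phi_k(u_k)\le\Phi_k(x_k)$ in both cases. Let $V_k\triangleq D(x_k,u_k)$, so that $V_0=0$. Either $u_{k+1}=u_k$ or $V_{k+1}=0$. In both cases $V_{k+1}\le D(x_{k+1},u_k)$. Relations \eqref{basic} and \eqref{noise} with $u=u_k$ now give
\[
\EXP{V_{k+1}\mid\mathcal F_k}\le V_k+C\gamma_k^2.
\]
Therefore $V_k+C\sum_{i\ge k}\gamma_i^2$ is a nonnegative supermartingale, and $V_k$ converges a.s. We have $V_k=0$ at each of the infinitely many good indices, so the limit is zero. By Lemma \ref{lem:prox}, $\|x_k-u_k\|\to0$ a.s.

\noindent\textbf{Step 3: The anchor stays nearly optimal.} Let $k$ be large and $j=j(k)$. Then $\Phi_j(u_j)\le\epsilon$. No index $i$ with $j<i\le k$ is good, so $\Phi_i(u_i)\le\Phi_i(u_{i-1})$ for these indices. By Step 1 and \eqref{D}, $\lambda_j\le K\lambda_k$. Lemma \ref{lem:merit}(c) yields
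\[
\Phi_k(u_k)\le2K\left(\epsilon+\rho(2\lambda_{j(k)})\right),
\]
and so $\limsup_k\Phi_k(u_k)\le2K\epsilon$. Since $h$ is bounded and $\lambda_k\to0$, it follows that $f(u_k)\to f^*$ and $\limsup_kh(u_k)\le h^*+2K\epsilon$.

By Step 2, a.s.\ every cluster point $x$ of $\{x_k\}$ lies in $X^*$ and satisfies $h(x)\le h^*+2K\epsilon$. Taking $\epsilon=1,\frac12,\frac13,\dots$ shows that a.s.\ all cluster points lie in $X_h^*$. Compactness of $X$ gives the almost sure statement, and bounded convergence gives the statement in mean.
\end{proof}

\begin{remark}[\textbf{Smooth problems with constant stepsizes}]\label{rem:smooth}
Assumption \ref{as:sched}(b) can be dropped if the gradients are exact and Lipschitz, with constants $L_f,L_h$, and $\gamma_k(L_f+\lambda_kL_h)\le\mu_\omega$ for all large $k$. For such $k$, the standard descent inequality (see \cite{BBT}) reads
\[
D(x_{k+1},u)\le D(x_k,u)-w_k\left(\Phi_k(x_{k+1})-\Phi_k(u)\right).
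\]
Taking $u=x^*$ gives the limit in Lemma \ref{lem:erg} with $\Phi_i(x_{i+1})$ in place of $\Phi_i(x_i)$. Taking $u=x_k$ gives $\Phi_k(x_{k+1})\le\Phi_k(x_k)$. Steps 1 and 3 then apply directly to $u_k=x_{k+1}$.
\end{remark}

For comparison, we record that the classical condition suffices under reciprocity. The proof adapts the Euclidean argument of \cite{Cabot,Solodov}. The result covers mirror maps with a Lipschitz gradient, as well as the Shannon entropy.

\begin{proposition}[\textbf{Selection under reciprocity}]\label{prop:rec}
Let Assumptions \ref{as:prob} and \ref{as:sched} hold, and let $X_h^*=\{x_h^*\}$. Suppose that $D(x,x_h^*)\to0$ as $x\to x_h^*$ in $X^\circ$. If $s_k\to\infty$, then $x_k\to x_h^*$ a.s.
\end{proposition}
\begin{proof}
Step 1 above uses only $s_k\to\infty$. Summing \eqref{basic} from $j=j(k)$ to $k-1$ gives
\[
D(x_k,x_h^*)\le D(x_j,x_h^*)+w_j\rho(\lambda_j)+\sum_{j\le i<k}e_i(x_h^*).
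\]
The last two terms tend to zero a.s. The cluster points of $\{x_{j(k)}\}$ lie in $\{x\in X^*:h(x)\le h^*+\epsilon\}$, and these compact sets shrink to $x_h^*$ as $\epsilon\to0$. By reciprocity, $\limsup_kD(x_k,x_h^*)$ is a.s.\ at most a number that vanishes with $\epsilon$.
\end{proof}

\subsection{Necessity of the doubling condition}\label{sec:nec}
Let $X$ be the set of real symmetric $3\times3$ density matrices, with the trace inner product. Let $\omega$ be the von Neumann entropy and let $x_0=I/3$. We use the linear functionals
\[
y\triangleq2x_{12},\qquad z\triangleq x_{11}-x_{22},\qquad p\triangleq x_{11}+x_{22},
\]
which satisfy $\sqrt{y^2+z^2}\le p\le1$ on $X$. Their values at $x_k$ are denoted by $y_k,z_k,p_k$.

Let $\varphi:\R\to\R$ be convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$, with left derivative $\varphi'$. For $0<\mu\le1/2$, consider
\begin{align}\label{inst}
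f(x)=\varphi(y),\qquad h(x)=p-y-z+\frac\mu2\left(y^2+(p-z)^2+16\left(p-\tfrac12\right)^2+x_{13}^2+x_{23}^2\right).
\end{align}
The algorithm receives $\varphi'(y)\nabla y$ and $\nabla h$ without noise, so Assumption \ref{as:prob} holds. The next lemma reduces the method to a scalar recursion. It is proved in Appendix \ref{app:dyn}.

\begin{lemma}[\textbf{Reduced dynamics}]\label{lem:dyn}
In \eqref{inst}, $h$ is strongly convex on $X$, $x_h^*=\diag(\frac12,0,\frac12)$ and $h^*=0$. The matrix $\hat x\triangleq\diag(0,0,1)$ lies in $X^*$, and $h(\hat x)=2\mu$. Let $\alpha_0=\beta_0=0$ and
\begin{align}\label{ab}
\alpha_{k+1}=\alpha_k-\gamma_k\varphi'(y_k)+w_k(1-\mu y_k),\qquad\beta_{k+1}=\beta_k+w_k\left(1+\mu(p_k-z_k)\right).
\end{align}
Put $R=\sqrt{\alpha^2+\beta^2}$ and $\Lambda(\alpha,\beta)=\log(2\cosh R)$. Then
\begin{align}
\frac{(y_k,z_k)}{p_k}&=\nabla\Lambda(\alpha_k,\beta_k)=\frac{\tanh R_k}{R_k}(\alpha_k,\beta_k),\label{yz}\\
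q_k\triangleq\log\frac{p_k}{1-p_k}&=\Lambda(\alpha_k,\beta_k)-\beta_k-16\mu\sum_{i<k}w_i\left(p_i-\tfrac12\right),\label{q}
\end{align}
where $\tanh R/R=1$ at $R=0$. Moreover, $\nabla^2\Lambda\preceq I$, $\frac12\le1-\mu y_k\le\frac32$, and $w_k\le\beta_{k+1}-\beta_k\le2w_k$. In particular, $s_k\le\beta_k\le2s_k$.
\end{lemma}

Relation \eqref{q} shows how selection can fail. When $\beta$ is large and $\alpha/\beta$ is small, $\Lambda-\beta$ is approximately $\alpha^2/(2\beta)$. This quantity can be large even when $x_k$ is close to $x_h^*$, in which case it is balanced by the sum in \eqref{q}. After a sudden drop of $\lambda_k$, the gradient of $f$ reduces $\alpha_k$ faster than the sum can adjust. Then $p_k$ collapses and $x_k$ moves to $\hat x$.

\begin{theorem}[\textbf{Failure of selection for the von Neumann entropy}]\label{thm:nec}
Let Assumption \ref{as:sched}(a) hold and suppose that \eqref{D} fails. There is a function $\varphi\in C^\infty$, with $\sup\varphi''$ as small as desired, such that the following hold for problem \eqref{inst} with $\mu=1/2$.
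\begin{itemize}
\item[(i)] The sequence $\{x_k\}$ does not converge to $x_h^*$. If $s_k\to\infty$, it has $\hat x$ as a cluster point.
\item[(ii)] If the schedule is \eqref{power} with $0\le a<1$ and $a+b=1$, then $\hat x$ is also a cluster point of $\{\bar x_N\}$ for every $r\le1$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Suppose first that $s_k\le S<\infty$ for all $k$, and take any admissible smooth $\varphi$. Since $\tanh R/R$ is decreasing, \eqref{yz} gives $z_k/p_k\le\tanh\beta_k\le\tanh(2S)<1$. At $x_h^*$ we have $z/p=1$, so $x_k\not\to x_h^*$. From now on, let $s_k\to\infty$. Then also $t_k\to\infty$.

\noindent\textbf{Step 1: A bound that does not depend on $\varphi$.} Let $\varphi$ be smooth with $\varphi''\le1/\bar\gamma$. Put $v_k\triangleq y_k/p_k$ and $d_k\triangleq\gamma_k\varphi'(y_k)$. Then
\[
0\le d_k\le\max\{y_k,0\}\le\max\{v_k,0\}\le1,\qquad\mbox{so}\quad d_k^2\le d_kv_k.
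\]
Let $\Delta\alpha,\Delta\beta$ be the increments in \eqref{ab}. Since $v_ky_k\ge0$ and $v_k\le1$, we have
\[
v_k\Delta\alpha\le-d_kv_k+w_k,\qquad(\Delta\alpha)^2\le d_k^2+\tfrac94w_k^2,\qquad0\le\Delta\beta\le2w_k.
\]
Using $\nabla^2\Lambda\preceq I$ and $\partial_\beta\Lambda\le1$ in \eqref{q}, we get
\begin{align*}
q_{k+1}-q_k&\le v_k\Delta\alpha+\tfrac12\left((\Delta\alpha)^2+(\Delta\beta)^2\right)-8w_k\left(p_k-\tfrac12\right)\\
&\le-\tfrac12d_kv_k+w_k(5+4w_k-8p_k).
\end{align*}
Choose $k_0$ such that $w_k\le1/4$ for $k\ge k_0$. Then
\begin{align}\label{qstep}
q_{k+1}\le q_k-\tfrac12d_kv_k+w_k(6-8p_k)\qquad\mbox{for all }k\ge k_0.
\end{align}
So from $k_0$ on, $q_k$ grows by at most $3/2$ per step, and it does not grow when $q_k\ge\log3$. As $q_0=\log2$, we conclude that
\[
q_k\le Q\triangleq3+\sum_{i<k_0}w_i(5+4w_i)\qquad\mbox{for all }k.
\]

\noindent\textbf{Step 2: Construction of $\varphi$.} Let $\chi\in C^\infty(\R)$ be non-decreasing, zero on $(-\infty,1]$ and one on $[2,\infty)$. Fix any $c>0$ with $c\sup\chi'\le1/\bar\gamma$. For $j\ge2$, put
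\[
\delta_j=4^{-j^2},\qquad\tau_j=\frac{12\delta_{j+1}}{\delta_j}=3\cdot16^{-j},\qquad K_j=\frac{1152}{\delta_j},\qquad\eta_j=\frac{\delta_j}{2jK_j}.
\]
For $j=2,3,\dots$ in turn, apply Lemma \ref{lem:window} with $\eta_j$ and $K_j$ to obtain a pair $m_j<m_j'$. By decreasing $m'_j$, we may assume that it is the first index at which $\lambda_k\le\lambda_{m_j}/K_j$. Define
\[
\epsilon_j\triangleq\lambda_{m_j}/8,\qquad T_j\triangleq\delta_js_{m_j}/\lambda_{m_j}.
\]
We take $m_j\ge k_0$ so large that, with $\epsilon_1\triangleq1$,
\begin{align}\label{choice}
\epsilon_j\le\min\left\{\epsilon_{j-1}/2,\ c\,\delta_{j+1}^{\,j}\right\},\qquad\delta_j^2s_{m_j}\ge384j\left(Q+\log(1/\tau_j)\right),\qquad T_j\ge2\bar\gamma.
\end{align}
Define $\varphi$ by $\varphi(0)=0$ and
\[
\varphi'(y)=\sum_{j\ge2}\epsilon_j\,\chi(y/\delta_{j+1}).
\]
By \eqref{choice}, this series and all its termwise derivatives converge uniformly. So $\varphi$ is $C^\infty$, it is positive exactly on $(0,\infty)$, and $0\le\varphi''\le c\sup\chi'$. In particular, Step 1 applies. Furthermore,
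\begin{align}\label{slopes}
\varphi'(y)\le2\epsilon_j\quad\mbox{for }y\le\delta_j,\qquad\qquad\varphi'(y)\ge\epsilon_j\quad\mbox{for }y\ge2\delta_{j+1}.
\end{align}
In Steps 3 and 4, we fix $j$ and omit it from $\delta,\tau,K,\eta,m,m',\epsilon,T$.

\noindent\textbf{Step 3: A lower bound on $v_k$.} If $y_k>\delta$, then $v_k>\delta$, and \eqref{yz} gives $\alpha_k>\delta\beta_k\ge\delta s_k$. In this case
\[
\alpha_{k+1}\ge\delta s_k-1+w_k/2\ge\delta s_{k+1}-1.
\]
If $y_k\le\delta$, then \eqref{slopes} gives $\alpha_{k+1}\ge\alpha_k+\gamma_k(\lambda_k/2-2\epsilon)$. For $k\le m$, this is at least $\alpha_k+w_k/4\ge\alpha_k+\delta w_k$. By induction, $\alpha_k\ge\delta s_k-1$ for all $k\le m$. A second induction, with the same two cases, gives
\[
\alpha_k\ge\delta s_m-1-2\epsilon(t_k-t_m)\qquad\mbox{for all }k\ge m.
\]
Now let $t_m\le t_k\le t_m+T$. We have $2\epsilon T=\delta s_m/4$, and $\delta s_m\ge4$ by \eqref{choice}. Hence $\alpha_k\ge\delta s_m/2$. Also $s_k\le s_m+\lambda_mT=(1+\delta)s_m$, so that $4\le\beta_k\le\frac52s_m$. From \eqref{yz},
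\begin{align}\label{vlow}
v_k\ge\tanh(4)\frac{\delta}{\sqrt{\delta^2+25}}\ge\frac\delta6\qquad\mbox{whenever }t_m\le t_k\le t_m+T.
\end{align}

\noindent\textbf{Step 4: Collapse of $p_k$.} Since $\lambda_i>\lambda_m/K$ for $m\le i<m'$, we have
\begin{align}\label{short}
t_{m'}-t_m\le\frac{K(s_{m'}-s_m)}{\lambda_m}\le\frac{K\eta s_m}{\lambda_m}=\frac T{2j}.
\end{align}
Let $t_{m'}\le t_k\le t_m+T$. Then $\lambda_k\le8\epsilon/K$, so $6w_k\le\epsilon\delta\gamma_k/24$. There are two cases.
\begin{itemize}
\item If $p_k\ge\tau$, then $y_k\ge\tau\delta/6=2\delta_{j+1}$ by \eqref{vlow}, and $d_k\ge\epsilon\gamma_k$ by \eqref{slopes}. Relation \eqref{qstep} gives $q_{k+1}\le q_k-\epsilon\delta\gamma_k/24$.
\item If $p_k<\tau$, then $q_{k+1}\le\log(2\tau)+3/2\le\log(9\tau)$.
\end{itemize}
Starting from $q_{m'}\le Q$, induction shows that throughout this range
\[
q_k\le\max\left\{\log(9\tau),\ Q-\frac{\epsilon\delta}{24}(t_k-t_{m'})\right\}.
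\]
Let $I_j\triangleq\{k:T/j\le t_k-t_m\le T\}$. This set is nonempty because $T\ge2\bar\gamma$. For $k\in I_j$, relations \eqref{short} and \eqref{choice} give
\[
\frac{\epsilon\delta}{24}(t_k-t_{m'})\ge\frac{\epsilon\delta T}{48j}=\frac{\delta^2s_m}{384j}\ge Q+\log(1/\tau).
\]
Therefore $p_k\le e^{q_k}\le9\tau_j$ for all $k\in I_j$. The only point of the compact set $X$ with $p=0$ is $\hat x$. Hence $\max_{k\in I_j}\|x_k-\hat x\|\to0$ as $j\to\infty$. Since $m_j\to\infty$, this proves (i).

(ii) Here $t_k\asymp k^{1-a}$, and $\lambda_kt_k$ is bounded. By \eqref{choice},
\[
\frac{t_{m_j}}{T_j}=\frac{\lambda_{m_j}t_{m_j}}{\delta_js_{m_j}}=\mathcal O(1/j).
\]
Let $N_j=1+\max I_j$, so that $t_{N_j}>T_j$. Every $k<N_j$ outside $I_j$ satisfies $t_k<t_{m_j}+T_j/j=\mathcal O(t_{N_j}/j)$. These indices thus form an initial segment of length $o(N_j)$. Since $ar<1$, we have $\sum_{k<N}\gamma_k^r\asymp N^{1-ar}$, so their total weight in $\bar x_{N_j}$ tends to zero. Hence $\bar x_{N_j}\to\hat x$.
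\end{proof}

Under Assumption \ref{as:sched}, Theorems \ref{thm:suff} and \ref{thm:nec} show that \eqref{D} is necessary and sufficient for selection in every geometry. By Remark \ref{rem:smooth}, the same is true for smooth problems with constant stepsizes. In particular, the familiar choice $\lambda_k=1/(k+1)$ in Solodov's method \cite{Solodov} does not carry over to the matrix exponentiated gradient update.

\begin{remark}
Besides the power rules, \cite[Assumption 3]{AY} describes a wider class of schedules. For small $c>0$, it contains $\gamma_k=(k+1)^{-3/4}$ and $\lambda_k=c\,(k+3000)^{-1/4}\log^2(k+3000)$. For this schedule $s_k\sim\frac c3\log^3k$, so \eqref{D} fails. The convergence statement of \cite[Proposition 2(b)]{AY} therefore does need a restriction on the mirror map.
\end{remark}

\section{Rate analysis}\label{sec:rate}
There are two quantitative results in \cite{AY}. One is an inner level rate for $\bar x_N$, and the other is a bound on the distance from $x_{k+1}$ to $x_{\lambda_k}^*$. The constants in both involve the Lipschitz constant of $\nabla\omega$. We show that the first result holds without the Lipschitz assumption and the second does not.

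\begin{theorem}[\textbf{The inner level rate in every geometry}]\label{thm:rate}
Let Assumption \ref{as:prob} hold. Use the rules \eqref{power} with $a>1/2$, $b>0$ and $a+b<1$, and let $r\le1$. Then, for every mirror map,
\[
\dist(\bar x_N,X_h^*)\to0\quad\mbox{and}\quad N^b\left(f(\bar x_N)-f^*\right)\to0\qquad\mbox{a.s.\ and in mean.}
\]
\end{theorem}
\begin{proof}
Condition \eqref{D} holds by Remark \ref{rem:D}. The first claim follows from Theorem \ref{thm:suff}, because $\dist(\cdot,X_h^*)$ is convex and $\sum_k\gamma_k^r=\infty$. Next, Lemmas \ref{lem:merit}(a,b) and \ref{lem:erg} give, a.s.\ and in mean,
\[
\sum_{k<N}\gamma_k(f(x_k)-f^*)\le2\sum_{k<N}w_k\left(|\Phi_k(x_k)|+\rho(2\lambda_k)\right)=o(s_N)=o(N^{1-a-b}).
\]
Since $f$ is convex and $\gamma_k^{r-1}\le\gamma_N^{r-1}$ for $k<N$, we have
\[
f(\bar x_N)-f^*\le\frac{\gamma_N^{r-1}}{\sum_{k<N}\gamma_k^r}\sum_{k<N}\gamma_k(f(x_k)-f^*).
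\]
The first factor is $\mathcal O(N^{a-1})$, which proves the second claim.
\end{proof}

Taking $a=0.5+0.5\delta$ and $b=0.5-\delta$ recovers all conclusions of \cite[Theorem 2]{AY} for an arbitrary mirror map.

We turn to the last iterate. For Lipschitz $\nabla\omega$ and suitable power rules, \cite[Proposition 2(c)]{AY} gives $\mathsf E[D(x_{k+1},x_{\lambda_k}^*)]=\mathcal O(\gamma_k/\lambda_k)$, with a constant that depends on $f$ only through $C_F$. Since $h(x_\lambda^*)\le h^*$, this yields a polynomial upper bound on $\mathsf E[h(x_k)]-h^*$ that is uniform in $f$. The next result excludes every vanishing uniform bound, on either quantity, for the von Neumann entropy.

\begin{theorem}[\textbf{No uniform rate for the last iterate}]\label{thm:norate}
Let Assumption \ref{as:sched}(a) hold, let $s_k\to\infty$, and let $\lambda_k=\mathcal O(k^{-b})$ for some $0<b<1$. There are $\mu>0$ depending only on $b$, an infinite set $\mathcal N$ of integers, and positive numbers $\epsilon_N\to0$ with the following property.

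For $N\in\mathcal N$, run Algorithm \ref{alg} on problem \eqref{inst} with $\varphi(y)=\epsilon_N\max\{y,0\}$, and let $x_N$ be the $N$th iterate of this run. Then $x_{\lambda_{N-1}}^*=x_h^*$, while
\[
x_N\to\hat x\quad\mbox{and}\quad h(x_N)-h^*\to2\mu\qquad\mbox{as }N\to\infty\mbox{ in }\mathcal N.
\]
\end{theorem}
\begin{proof}
\textbf{Step 1: Choice of the parameters.} For $k\ge1$, let $\epsilon_k\triangleq s_k/t_k$. This is a weighted average of $\lambda_0,\dots,\lambda_{k-1}$. So it is non-increasing, and $\lambda_{k-1}\le\epsilon_k\le\lambda_0$. From $t_{k+1}\le\bar\gamma(k+1)$ we get $\lambda_k=\mathcal O(t_{k+1}^{-b})$. Comparison with an integral gives $s_N=\mathcal O(t_N^{1-b})$. Since $s_N\le\lambda_0t_N$, we obtain
\begin{align}\label{epsdecay}
\epsilon_N=\mathcal O(t_N^{-b})=\mathcal O(s_N^{-b}).
\end{align}
Let $k(N)$ be the largest $k$ with $s_k\le\frac34s_N$. Then $1\le k(N)<N$ for large $N$. Put
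\[
c=1-(3/4)^{b/2},\qquad\mu=c^2/288,\qquad\mathcal N=\{N:k(N)\ge1,\ \epsilon_N\le(1-c)\epsilon_{k(N)}\}.
\]
If $\mathcal N$ were finite, we would have $\epsilon_Ns_N^{b/2}\ge\epsilon_{k(N)}s_{k(N)}^{b/2}$ for all large $N$. By induction, $\epsilon_Ns_N^{b/2}$ would be bounded away from zero, contradicting \eqref{epsdecay}. So $\mathcal N$ is infinite.

Fix $N\in\mathcal N$. Since $\lambda_{N-1}\le\epsilon_N$, the function $f+\lambda_{N-1}h$ is nonnegative on $X$. It vanishes at $x_h^*$, so $x_{\lambda_{N-1}}^*=x_h^*$.

\noindent\textbf{Step 2: The sum in \eqref{q} is large.} For $1\le k\le k(N)$, we have $\epsilon_Nt_k\le(1-c)s_k$. Relation \eqref{ab} gives
\[
\tfrac c2s_k\le(1-\mu)s_k-\epsilon_Nt_k\le\alpha_k\le\tfrac32s_k.
\]
Since $\beta_k\le2s_k$ and $R_k\le\frac52s_k$, it follows that
\[
\Lambda(\alpha_k,\beta_k)-\beta_k\ge R_k-\beta_k=\frac{\alpha_k^2}{R_k+\beta_k}\ge\frac{c^2s_k}{18}=16\mu s_k.
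\]
By \eqref{q}, $q_k\ge8\mu s_k$. Thus $p_k\ge1-e^{-8\mu s_k}$ for $0\le k\le k(N)$. The series $\sum_kw_ke^{-8\mu s_k}$ converges because $w_k$ is bounded, and $s_{k(N)+1}>\frac34s_N$. Therefore
\begin{align}\label{windup}
\sum_{k<N}w_k\left(p_k-\tfrac12\right)\ge\sum_{k\le k(N)}w_k\left(1-e^{-8\mu s_k}\right)-\frac{s_N}2\ge\frac{s_N}4-\mathcal O(1).
\end{align}

\noindent\textbf{Step 3: $\alpha_N$ is bounded.} By \eqref{yz}, $y_k$ has the sign of $\alpha_k$. If $\alpha_k\le0$, the increment of $\alpha_k$ lies in $[0,\frac32w_k]$. If $\alpha_k>0$, it lies in $[-\epsilon_N\gamma_k,\,w_k-\epsilon_N\gamma_k]$. Hence $\alpha_N\ge-\bar\gamma\lambda_0$. If $\alpha_N>0$, let $i\ge1$ be the least index such that $\alpha_i,\dots,\alpha_N$ are all positive. Then $\alpha_i\le\frac32\bar\gamma\lambda_0$, and
\[
\alpha_N\le\alpha_i+(s_N-s_i)-\epsilon_N(t_N-t_i)=\alpha_i-(\epsilon_i-\epsilon_N)t_i\le\alpha_i.
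\]
So $|\alpha_N|\le\frac32\bar\gamma\lambda_0$.

Finally, $\Lambda(\alpha_N,\beta_N)-\beta_N\le\log2+|\alpha_N|$. Combining this with \eqref{q} and \eqref{windup} gives $q_N\le\mathcal O(1)-4\mu s_N$, with a constant independent of $N$. Hence $p_N\to0$ and $x_N\to\hat x$.
\end{proof}

\begin{remark}
A different output avoids both negative results. For the average $\tilde x_N=s_N^{-1}\sum_{k<N}w_kx_k$, relation \eqref{sumPhi} gives $h(\tilde x_N)-h^*\le B/s_N$ in every geometry. Lemmas \ref{lem:merit}(b) and \ref{lem:erg} give $f(\tilde x_N)\to f^*$ whenever $s_k\to\infty$. Such ergodic bounds are standard (cf.\ \cite{SBY,ST}). They also hold on the problems above, so they cannot detect the behavior of $x_k$ or $\bar x_N$ described here.
\end{remark}

\section{Conclusions}\label{sec:concl}
We asked which schedules make IR-SMD solve the selection problem regardless of the mirror map. For square summable stepsizes and non-increasing regularization, they are exactly the schedules satisfying \eqref{D}. The von Neumann entropy on $3\times3$ matrices is a worst case: a schedule that works for it works for every mirror map in every dimension. The power rules of \cite{AY} satisfy \eqref{D} and keep their inner level rate. The borderline rules $a+b=1$ work under reciprocity and fail for the von Neumann entropy.

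Two questions remain open. We have not classified the individual mirror maps for which $\sum_k\gamma_k\lambda_k=\infty$ suffices. Also, the function $f$ in Theorem \ref{thm:nec} is smooth but not analytic, and the exact condition for analytic or semialgebraic problems may be weaker than \eqref{D}.

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:merit}}\label{app:merit}
\begin{proof}
(a) The function $\Phi_\lambda$ vanishes on $X_h^*$, so $\rho(\lambda)\ge0$. From $\Phi_\lambda(x_\lambda^*)\le0$ we get $f(x_\lambda^*)-f^*\le\lambda(h^*-\min_Xh)$. Hence all cluster points of $x_\lambda^*$ as $\lambda\to0$ lie in $X^*$, and $\liminf_{\lambda\to0}h(x_\lambda^*)\ge h^*$. The claim follows from $\rho(\lambda)\le h^*-h(x_\lambda^*)$.

(b) We have $(f-f^*)/(2\lambda)=\Phi_\lambda-\Phi_{2\lambda}\le\Phi_\lambda+\rho(2\lambda)$.

(c) Put $\nu=2\lambda_j$ and $c_i=1/\lambda_i-1/\nu$ for $j\le i\le k$. These numbers are positive and non-decreasing. Define
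\[
\Psi_i(x)\triangleq\frac{\Phi_{\lambda_i}(x)+\rho(\nu)}{c_i}=f(x)-f^*+\frac{\Phi_\nu(x)+\rho(\nu)}{c_i}.
\]
The last numerator is nonnegative, so $\Psi_i(x)$ is nonnegative and non-increasing in $i$. Thus $\Psi_i(u_i)\le\Psi_i(u_{i-1})\le\Psi_{i-1}(u_{i-1})$, and
\[
\Phi_{\lambda_k}(u_k)\le c_k\Psi_k(u_k)\le c_k\Psi_j(u_j)=\frac{c_k}{c_j}\left(\Phi_{\lambda_j}(u_j)+\rho(\nu)\right).
\]
Finally, $c_k\le1/\lambda_k$ and $c_j=1/(2\lambda_j)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:window}}\label{app:window}
\begin{proof}
Suppose that for some $\eta$, $K$ and $k_1\ge1$ there is no such pair with $m\ge k_1$. Since $s_{k+1}/s_k\to1$, we may enlarge $k_1$ so that $s_{k+1}\le\sqrt{1+\eta}\,s_k$ for all $k\ge k_1$. For $m\ge k_1$, let $m^+$ be the largest index with $s_{m^+}\le(1+\eta)s_m$. Then $s_{m^+}>\sqrt{1+\eta}\,s_m$ and $\lambda_{m^+}>\lambda_m/K$.

Choose an integer $L$ with $(1+\eta)^{L/2}\ge2$. Applying the map $m\mapsto m^+$ a total of $L$ times gives an index $l$ with $s_l>2s_m$ and $\lambda_l\ge K^{-L}\lambda_m$. Hence $\lambda_m\le K^L\lambda_k$ whenever $k_1\le m\le k$ and $s_k\le2s_m$. Only finitely many pairs with $m<k_1$ satisfy $s_k\le2s_m$. So \eqref{D} holds, which is a contradiction.
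\end{proof}

\subsection{Proof of Lemma \ref{lem:dyn}}\label{app:dyn}
\begin{proof}
The quantities $y,\ p-z,\ p,\ x_{13},\ x_{23}$ are affine coordinates on the symmetric matrices of unit trace, so $h$ is strongly convex on $X$. We have $X^*=\{x\in X:y\le0\}$. On this set $p-y-z\ge0$, so $h\ge0$. Equality holds only if $y=x_{13}=x_{23}=0$ and $z=p=1/2$, that is, at $\diag(\frac12,0,\frac12)$. At $\hat x$ we have $y=z=p=0$, so $\hat x\in X^*$ and $h(\hat x)=2\mu$.

For the von Neumann entropy, $\mathcal P_X(x,g)=\exp(\log x-g)/\tr\exp(\log x-g)$. Hence $x_k=e^{\Theta_k}/\tr e^{\Theta_k}$, where $\Theta_k=-\sum_{i<k}\gamma_iG_i$. The gradients of $y,z,p$ are
\[
A_y=\begin{pmatrix}0&1&0\\1&0&0\\0&0&0\end{pmatrix},\qquad A_z=\diag(1,-1,0),\qquad A_p=\diag(1,1,0).
\]
At a matrix with $x_{13}=x_{23}=0$,
\[
\nabla h=-(1-\mu y)A_y-\left(1+\mu(p-z)\right)(A_z-A_p)+16\mu\left(p-\tfrac12\right)A_p.
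\]
By induction, every iterate has $x_{13}=x_{23}=0$, and $\Theta_k=\alpha_kA_y+\beta_kA_z+\kappa_kA_p$. Here $\alpha_k,\beta_k$ follow \eqref{ab}, and $\kappa_k=-\beta_k-16\mu\sum_{i<k}w_i(p_i-\frac12)$.

Since $(\alpha A_y+\beta A_z)^2=R^2A_p$, we have
\[
e^{\Theta_k}=e^{\kappa_k}\left(\cosh R_k\,A_p+\frac{\sinh R_k}{R_k}(\alpha_kA_y+\beta_kA_z)\right)+\diag(0,0,1).
\]
Taking inner products with $A_y,A_z,A_p$ gives \eqref{yz} and $p_k/(1-p_k)=2e^{\kappa_k}\cosh R_k$, which is \eqref{q}.

The eigenvalues of $\nabla^2\Lambda$ are $1/\cosh^2R$ and $\tanh R/R$, and both are at most one. The remaining bounds follow from $|y|\le1$, $0\le p-z\le2$ and $\mu\le1/2$.
\end{proof}
\end{document}
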